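\documentclass[11pt,a4paper]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\lmax}{\lambda_{\max}}

\begin{document}

\begin{center}
\LARGE Limits of two-level scheduling in redundancy systems\\ with identical copies
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study how much capacity two-level scheduling policies can lose in cancel-on-complete redundancy systems with identical copies and heterogeneous servers. Such a policy ranks the job classes preemptively, e.g., least-redundant-first (LRF) or most-redundant-first (MRF), and uses a non-idling order within each class, e.g., FCFS or random order of service (ROS). We prove three results. (i) For every $\varepsilon>0$ there is a non-nested system with two job sizes in which LRF-FCFS is stable up to a fraction $1-\varepsilon$ of capacity, while LRF-ROS is unstable from a fraction $\varepsilon$ on. (ii) The same separation holds between MRF-ROS and LRF-ROS in a nested two-class system with deterministic or exponential sizes. (iii) For each fixed distribution of positive job sizes with finite mean, the worst-case fraction of capacity that LRF stabilizes in nested $K$-server systems is $(1+o(1))/K$, whatever the order within classes. Statements (i) and (ii) disprove three conjectures of Anton, Righter and Verloop. Statement (iii) shows that their proposition that LRF-ROS is maximally stable in nested systems is incorrect for identical copies.
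\end{abstract}

\noindent\textit{Key words:} redundancy, priority scheduling, stability, counterexamples.

\section{Introduction}

In a cancel-on-complete redundancy system, a job places a copy at each of its compatible servers and leaves as soon as one copy is finished. When the copies have the same size, all work spent on the other copies is lost. It is therefore natural to look for scheduling policies under which servers seldom work on the same job.

Anton, Righter and Verloop \cite{ARV} approach this through two-level policies $\Pi_1$-$\Pi_2$, where $\Pi_1$ is a priority order on the job classes and $\Pi_2$ orders the jobs within a class. For identical copies, their analysis and simulations point to Least-Redundant-First (LRF) at the first level and Random-Order-of-Service (ROS) at the second. They prove special cases and conjecture that ROS always outperforms First-Come-First-Served (FCFS) at the second level. They also conjecture that LRF always outperforms Most-Redundant-First (MRF) in nested systems.

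In this paper we ask how far these conclusions extend. We show that changing either level of LRF-ROS can raise the stabilized fraction of capacity from almost zero to almost one. We also determine the asymptotic worst-case loss of LRF in nested systems.

\subsection{Related work}

For exponential service times and independent and identically distributed (i.i.d.) copies, class-oblivious FCFS is maximally stable on every topology \cite{BC,G16}, and LRF is optimal on nested topologies \cite{G17}. For identical exponential copies in the redundancy-$d$ model, Anton et al.\ \cite{AAJV} prove that class-oblivious ROS is maximally stable, whereas FCFS loses capacity. With full replication, FCFS makes $K$ equal servers act as one. We refer to \cite{survey} for a survey.

That priorities can destabilize a subcritical queueing network is classical \cite{LK,RS}. For redundancy systems, examples appear in \cite{AAJV} and, by simulation for LRF, in \cite{ARV}. These examples are non-nested. It is also shown in \cite{ARV} that MRF and LRF-FCFS can lose capacity with two servers.

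The closest work is \cite{ARV}, whose numbering we take from its revised version. For identical copies it compares ROS favorably with FCFS in nested systems under MRF (Proposition~12) and, with idling allowed, in two-server systems (Corollary~15). It also compares LRF-FCFS favorably with MRF-FCFS for one family of topologies, under conditions on the arrival rates (Proposition~11). We address the following further statements.
\begin{itemize}
\item \emph{Conjecture 16.} With identical copies, any topology, any size distribution and no idling, $\Pi_1$-ROS outperforms $\Pi_1$-FCFS. The performance measure is left open.
\item \emph{Conjectures 10 and 17.} In nested systems, LRF-$\Pi_2$ outperforms MRF-$\Pi_2$. Conjecture~10 concerns i.i.d.\ New-Better-than-Used (NBU) copies. Conjecture~17 concerns identical copies and the mean number of jobs.
\item \emph{Proposition 23.} In nested systems with exponential sizes and any correlation among the copies, LRF-ROS is maximally stable.
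\end{itemize}
We know of no earlier counterexample to any of these statements.

\subsection{Contributions}

Our results are listed in Table~\ref{tab}. We write $\lmax$ for the capacity of the system and call $\lambda/\lmax$ the load.

The main result is Proposition~\ref{p:ros}, which disproves Conjecture~16. In our example the mean number of jobs is bounded under FCFS and grows linearly under ROS. The conjecture therefore fails for the stochastic order, for the mean and for the stability region. The reason is that under ROS many servers can become committed to one large job. The resulting backlog then hides that job from the only server that could finish it quickly.

Proposition~\ref{p:mrf} disproves Conjectures~10 and~17 in the same strong sense, with $\Pi_2=\mathrm{ROS}$.

Finally, Example~\ref{ex} is a three-server counterexample to Proposition~23 of \cite{ARV}. Proposition~\ref{p:nested} gives the correct worst-case guarantee: the load that LRF-ROS is sure to stabilize in a nested system is asymptotically $1/K$ rather than $1$. No other second-level policy improves on this, and neither does any other ranking shared by all servers.

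\begin{table}[ht]
\centering
\caption{Results for identical copies, heterogeneous servers and preemptive priorities. The last two columns give loads. Rows 2 and 4 require $K$ to be large.}
\label{tab}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{System} & \textbf{Sizes} & \textbf{Stable below} & \textbf{Unstable from}\\
\hline
A non-nested one (Prop.~\ref{p:ros}) & two values & LRF-FCFS: $1-\varepsilon$ & LRF-ROS: $\varepsilon$\\
A nested one (Prop.~\ref{p:mrf}) & det.\ or exp. & MRF-ROS: $1-\varepsilon$ & LRF-$\Pi_2$: $3\ln K/K$\\
Every nested one (Prop.~\ref{p:nested}) & general & LRF-$\Pi_2$: $1/K$ & \\
A nested one (Prop.~\ref{p:nested}) & general & & common rankings: $(1+\varepsilon)/K$\\
\hline
\end{tabular}
\end{table}

\section{Model description}

The set of servers is $S=\{1,\dots,K\}$, and server $s$ has capacity $\mu_s>0$. A class is a nonempty subset of $S$, and $\mathcal C$ is the set of classes. Class-$c$ jobs arrive in independent Poisson processes of rates $\lambda_c=\lambda p_c$, where $p_c>0$ and $\sum_c p_c=1$. Job sizes are i.i.d.\ copies of a random variable $X>0$ with finite mean. A class-$c$ job has a copy at every server in $c$. Copies are identical, so the job leaves when some single server has given it an amount of work equal to its size. The system is \emph{nested} if any two classes are disjoint or one contains the other.

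We use the two-level policies of \cite{ARV}, without idling.
\begin{itemize}
\item The policy $\Pi_1$ gives each server a strict ranking of its classes. The server always works on its highest-ranked nonempty class, in a preemptive-resume manner. LRF ranks classes by increasing $|c|$ and MRF by decreasing $|c|$. We call $\Pi_1$ a \emph{common ranking} if all servers follow one order on $\mathcal C$.
\item When a server is to work on class $c$ and holds no class-$c$ job, it \emph{selects} one according to $\Pi_2$. It then \emph{holds} that job, also during preemptions, until the job leaves. FCFS selects the oldest job. ROS selects uniformly among all class-$c$ jobs present, with fresh randomness each time.
\end{itemize}
Simultaneous departures are processed before new selections. The system starts empty. We write $N_c(t)$ for the number of class-$c$ jobs at time $t$ and $N(t)=\sum_cN_c(t)$.

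\begin{definition}
The system is \emph{stable} if $\{N(t)\}_{t\ge0}$ is tight, and \emph{strongly stable} if $\sup_t\E N(t)<\infty$. It is \emph{unstable} if $\liminf_{t\to\infty}\E N(t)/t>0$.
\end{definition}

An unstable system is not stable, because $\{N(t)/t\}_{t\ge1}$ is uniformly integrable. The \emph{capacity} is
\[
\lmax=\min_{\emptyset\ne C\subseteq\mathcal C}\ \frac{\sum_{s\in S(C)}\mu_s}{\E X\,\sum_{c\in C}p_c},
\qquad\text{where } S(C)=\bigcup_{c\in C}c .
\]
For exponential sizes, $\lambda<\lmax$ is the maximum stability condition of \cite{ARV}. By the following lemma, every policy is unstable when $\lambda>\lmax$.

\begin{lemma}\label{l:over}
(i) Let $U(t)$ be the total work that the servers give to a set $C$ of classes during $[0,t]$. If $\limsup_t \E U(t)/t<\E X\sum_{c\in C}\lambda_c$, then the system is unstable.

(ii) If all servers in $c$ have capacity at most $1$, then $\Prob(N_c(t)=0)\le \exp(-\lambda_c\E\min\{X,t\})$.
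\end{lemma}

\noindent\textit{Proof:} For $b>0$ we have $bN(t)\ge\sum_i\min\{X_i,b\}-U(t)$, where the sum is over the jobs of $C$ that arrived by time $t$. Taking expectations and $b$ large gives (i). For (ii), a job that arrives at time $u\le t$ with size larger than $t-u$ is present at time $t$. The number of such class-$c$ jobs is Poisson with mean $\lambda_c\E\min\{X,t\}$. \qed

\medskip
The next lemma bounds a group of classes by a single server. The same device is used in the proof of \cite[Proposition~11]{ARV}.

\begin{lemma}\label{l:dom}
Let $C$ be a set of classes that contain server $s$ and that $s$ ranks above all its other classes. Let $W(t)$ be the workload of an $M/G/1$ queue of capacity $\mu_s$ fed by the jobs of $C$. If $W(t)=0$, then no job of $C$ is present at time $t$. If $\E X\sum_{c\in C}\lambda_c<\mu_s$, then $\sum_{c\in C}N_c(t)$ is tight. If in addition $\E X^2<\infty$, its mean is bounded in $t$.
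\end{lemma}

\noindent\textit{Proof:} The remaining work of the copies of $C$ at server $s$ has the same upward jumps as $W$. It decreases at rate $\mu_s$ while positive and drops at cancellations, so it is at most $W(t)$. Hence $\sum_{c\in C}N_c(t)$ is at most the number of arrivals so far in the current $M/G/1$ busy period. This number is dominated by its stationary version, which is finite, and has finite mean if $\E X^2<\infty$. \qed

\section{Comparison of scheduling policies}\label{s:comp}

We first compare second-level policies and then first-level policies. The proofs are in Appendix~A.

\subsection{ROS versus FCFS}

\begin{proposition}\label{p:ros}
For every $\varepsilon\in(0,1/2)$ there is a non-nested system with heterogeneous capacities, identical copies and a two-point size distribution such that
\begin{itemize}
\item[(i)] LRF-FCFS is strongly stable for all $\lambda\le(1-\varepsilon)\lmax$;
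\item[(ii)] LRF-ROS is unstable for all $\lambda\ge\varepsilon\lmax$.
\end{itemize}
No two classes have the same number of copies, so LRF has no ties.
\end{proposition}

The system depends on an even integer $n\ge6$ and an integer $L\ge n^2$. A job is \emph{large}, of size $L$, with probability $q=1/(n^2L)$. Otherwise it is \emph{small}, of size $1$. Thus
\begin{equation}\label{e:mom}
1\le\E X\le1+n^{-2},\qquad \E X^2\le 1+L/n^2 .
\end{equation}
(Dividing all sizes and capacities by $\E X$ gives an equivalent system with unit mean size.) Let $m=\binom n{n/2}$. There are four kinds of servers:
\begin{itemize}
\item $m$ \emph{pool} servers $b_J$ of capacity $1$, one for each $J\subset\{1,\dots,n\}$ with $|J|=n/2$;
\item for each $j=1,\dots,n$, a set $P_j$ of $j$ \emph{private} servers of capacity $1$;
\item one \emph{helper} $a$ of capacity $1/n$;
\item $m+1$ \emph{padding} servers of total capacity $1/n^2$.
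\end{itemize}
The arrival rates are proportional to a parameter $x$, and we put $\rho=x/\sqrt n$. The classes are as follows.
\begin{center}
\begin{tabular}{|l|l|c|c|}
\hline
Class & Servers & Copies & Arrival rate\\
\hline
$D$ & the helper & $1$ & $x/(2n)$\\
$G_j$, $j=1,\dots,n$ & $P_j$ and all $b_J$ with $j\in J$ & $m/2+j$ & $\rho$\\
$F$ & the helper and all pool servers & $m+1$ & $\rho$\\
$Z$ & the helper and all padding servers & $m+2$ & $x/(2n)$\\
\hline
\end{tabular}
\end{center}
Since $n\le m/2$, the LRF order is $D,G_1,\dots,G_n,F,Z$. The padding servers and the sizes of the sets $P_j$ serve only to produce this order.

The idea is the following. At most times at least half of the classes $G_j$ are empty, so some pool server is available to class $F$. Each individual pool server, however, is almost never available. The pool is thus fast for small jobs and very slow for large ones, because work done at different servers does not add up. The helper is too slow to handle the small jobs of class $F$, but it easily handles the rare large ones.

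Under FCFS, a large job that blocks the pool is the oldest job in its class. The helper finishes it and releases the pool. Under ROS, all pool servers may select a large job while the helper is busy with class $D$. When the helper returns, the job is buried in a growing backlog of small jobs, and the helper is unlikely to select it. These episodes are rare, but so long that class $Z$ is starved.

\subsection{LRF versus MRF}

A class occupies all servers at which it has top priority whenever it has a single job. By Lemma~\ref{l:over}(ii), an arrival rate of order $\ln K$ is then enough to occupy $K$ unit servers almost permanently. It can therefore be much better to give priority to a class with few arrivals, even if that class is the more redundant one.

\begin{proposition}\label{p:mrf}
Let sizes be deterministic or exponential with unit mean, and let $\varepsilon\in(0,1)$. For all sufficiently large $K$ there is a nested system with $K$ heterogeneous servers, two classes and identical copies such that
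\begin{itemize}
\item[(i)] MRF-ROS is strongly stable for all $\lambda<(1-\varepsilon)\lmax$;
\item[(ii)] for every $\Pi_2$, LRF-$\Pi_2$ is unstable for all $\lambda\ge(3\ln K/K)\lmax$.
\end{itemize}
\end{proposition}

With $\Pi_2=\mathrm{ROS}$ this disproves Conjecture~17 of \cite{ARV}. Deterministic sizes are NBU, and for them i.i.d.\ and identical copies coincide. Hence Conjecture~10 fails as well.

\section{Stability of LRF in nested systems}\label{s:stab}

We begin with a small example in which all servers are equal.

\begin{example}\label{ex}\textbf{Two classes:}
Take $K$ unit-capacity servers, the classes $A=\{1,\dots,K-1\}$ and $S$, and any size distribution with unit mean. Under LRF, the servers in $A$ work on class $S$ only when class $A$ is empty. By Lemma~\ref{l:over}, every LRF-$\Pi_2$ is unstable if
\[
\lambda_S>1+(K-1)e^{-\lambda_A}.
\]
For $K=3$, $\lambda_A=0.5$ and $\lambda_S=2.3$, the right-hand side is less than $2.22$. Yet $\lambda<\lmax$, because $\lambda_A<2$ and $\lambda_A+\lambda_S<3$. For $K\ge8$ and $p_A=p_S=1/2$, the system is unstable for all $\lambda\ge2\ln K$, whereas $\lmax=K$.
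\end{example}

With exponential sizes and $\Pi_2=\mathrm{ROS}$, this contradicts the preemptive case of \cite[Proposition~23]{ARV}. The fluid argument given there (Lemmas~26 and~27) uses that a server with a long queue rarely serves the same job as another server. Under priorities this requires a long queue in the class that is actually being served. In Example~\ref{ex}, class $A$ can have few jobs however long the queue of class $S$ is, and its duplicated work does not vanish on the fluid scale. This objection does not concern i.i.d.\ exponential copies.

With heterogeneous servers we can identify the worst case up to a factor $1+o(1)$. The proof is in Appendix~B.

\begin{proposition}\label{p:nested}
Fix a size distribution with unit mean, and assume identical copies.
\begin{itemize}
\item[(i)] In every nested $K$-server system, every LRF-$\Pi_2$ is stable for all $\lambda<\lmax/K$.
\item[(ii)] For every $\varepsilon>0$ and all sufficiently large $K$, there is a nested system with $K$ heterogeneous servers in which every two-level policy with a common ranking is unstable for all $\lambda\ge(1+\varepsilon)\lmax/K$.
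\end{itemize}
\end{proposition}

Part (ii) covers LRF, MRF and common rankings chosen with knowledge of all parameters. The construction divides the traffic into many classes that share the same fast servers. Under a common ranking, these servers never work on two classes at once. For the purpose of emptying the higher classes, they are then hardly better than a single server.

\section{Conclusions}

With identical copies, neither level of LRF-ROS can be recommended in general. Replacing ROS by FCFS, or LRF by MRF, can recover nearly the full capacity of a system in which LRF-ROS stabilizes almost none of it. In nested systems, the worst-case load stabilized by LRF is asymptotically $1/K$.

The system of Proposition~\ref{p:ros} is large, non-nested and has highly variable sizes. We have not decided whether LRF-ROS outperforms LRF-FCFS in all nested systems, or for exponential sizes. Nor do our examples decide Conjectures~10 and~17 of \cite{ARV} in the special case $\Pi_2=\mathrm{FCFS}$.

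\section*{Appendix}

\subsection*{A: Proofs of Section~\ref{s:comp}}

We prove Proposition~\ref{p:ros} through three lemmas on the system of Section~3.1. Let $W_j(t)$ be the workload of a unit-capacity $M/G/1$ queue fed by the jobs of class $G_j$. By Lemma~\ref{l:dom}, applied to a server in $P_j$, class $G_j$ is empty whenever $W_j=0$.

We use three standard facts on a stable $M/G/1$ queue. The workload started from zero is stochastically dominated by the stationary workload. For arrival rate $\rho$, the latter has mean $\rho\E X^2/(2(1-\rho\E X))$. If sizes are bounded, it also has a finite exponential moment.

Call a time $u$ \emph{good} if at least $n/2$ of the $W_j$ vanish throughout $[u,u+1]$. Let $\beta(t_0,t)$ be the measure of the set of times in $[t_0,t]$ that are not good. If $u$ is not good, then for more than $n/2$ indices $j$, either $W_j(u)>0$ or a class-$G_j$ job arrives in $(u,u+1]$. Integrating over $u$ gives
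\begin{equation}\label{e:beta}
\beta(t_0,t)\le\frac2n\sum_{j=1}^n\Big(W_j(t_0)+\sum_{i\in G_j(t_0,t+1]}(X_i+1)\Big),
\end{equation}
where $G_j(t_0,t+1]$ is the set of class-$G_j$ jobs arriving in $(t_0,t+1]$.

Call a time \emph{easy} if class $F$ is nonempty and one of the following holds: all class-$F$ jobs present are small, or the second-level policy is FCFS and the oldest class-$F$ job is small.

\begin{lemma}\label{l:easy}
If class $F$ is empty just before $t_0$, then the easy times in $[t_0,t]$ have measure at most $\beta(t_0,t)$ plus the number of class-$F$ arrivals in $[t_0,t]$.
\end{lemma}

\noindent\textit{Proof:} Let $u\in[t_0,t]$ be easy and good. There is a pool server all of whose classes $G_j$ are empty on $[u,u+1]$. The class-$F$ job that it holds or selects at time $u$ is small; under FCFS this is because a held job is always the oldest of its class. That job leaves by time $u+1$. Hence the easy good times are covered by the unit intervals ending at the departures of the class-$F$ jobs that arrived in $[t_0,t]$. \qed

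\begin{lemma}\label{l:fcfs}
If $x(1+6/\sqrt n)<1$, then LRF-FCFS is strongly stable.
\end{lemma}

\noindent\textit{Proof:} Since $\rho\E X<1$, Lemma~\ref{l:dom} shows that each $\E N_{G_j}(t)$ is bounded. Put $M=N_D+N_F+N_Z$ and fix $t$. If $M(t)>0$, let $\sigma$ be the start of the current period in which $M>0$.

Every time in $[\sigma,t]$ is either easy, or is a time at which the helper works on a class-$D$ job, a large class-$F$ job or a class-$Z$ job. These jobs arrived in $[\sigma,t]$, and the helper spends time at most $nX$ on a job of size $X$. Let $k=\lfloor\sigma\rfloor$. By Lemma~\ref{l:easy}, the inequality $\beta(\sigma,t)\le\beta(k,t)$ and \eqref{e:beta},
\begin{equation}\label{e:age}
t-k-1\le\frac2n\sum_jW_j(k)+\Lambda(k,t+1].
\end{equation}
Here $\Lambda$ is the compound Poisson process with the following jumps: $nX$ for each arrival of class $D$ or $Z$; $1$ for each small and $1+nL$ for each large arrival of class $F$; and $2(X+1)/n$ for each arrival of a class $G_j$. Its jumps are bounded, and by \eqref{e:mom} its mean rate is
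\[
x\E X+\rho(1+1/n)+2\rho(\E X+1)\le x(1+6/\sqrt n)<1 .
\]
For a deterministic integer $k\in[0,t]$, let $B_k$ be the event \eqref{e:age}. The $W_j(k)$ are independent of each other and of $\Lambda(k,t+1]$, and they have an exponential moment bounded uniformly in $k$. A Chernoff bound gives $\Prob(B_k)\le C_0e^{-\theta(t-k)}$, with $C_0,\theta>0$ independent of $k$ and $t$. Let $Q_k$ be the total number of arrivals in $[k,t]$. Then
\[
\E M(t)\le\sum_{k=0}^{\lfloor t\rfloor}\E[Q_k\mathbf 1_{B_k}]\le\sum_{k=0}^{\lfloor t\rfloor}\big(\E Q_k^2\;\Prob(B_k)\big)^{1/2}.
\]
Since $\E Q_k^2\le(1+\lambda(t-k))^2$, this is bounded in $t$. \qed

\medskip
We turn to LRF-ROS. Call the system \emph{ready} if $N_D=N_F=0$ and $\sum_jW_j\le L$. Put $T=n^6$.

\begin{lemma}\label{l:trap}
Let $\delta\in(0,1)$. For $n\ge n_0(\delta)$, $L\ge L_0(n,\delta)$ and all $x\in[\delta,2]$, the following holds under LRF-ROS. Suppose that a large class-$D$ job arrives at time $\sigma$ and finds the system ready. Then, given the history up to $\sigma$, the probability that $N_D+N_F>0$ throughout $[\sigma,\sigma+TL]$ is at least $\rho/(8n^2)$.
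\end{lemma}

\noindent\textit{Proof:} Shift time so that $\sigma=0$. During $[0,nL)$, class $D$ is nonempty and the helper works only on class $D$. We have $\delta/\sqrt n\le\rho\le2/\sqrt n$. We first take $n$ large and then $L$ large. All estimates are uniform in $x$ and in the history.

\medskip
\noindent\emph{Step 1: a large job arrives to an empty class $F$.}
Let $E$ be the event that during $(0,4L]$ no large job of a class $G_j$ arrives, exactly one large class-$F$ job arrives, and its arrival time $\tau$ lies in $[2L,3L]$. We call this job \emph{tagged}. Large jobs arrive in each of these $n+1$ classes at rate $\rho/(n^2L)$, so for large $n$,
\[
\Prob(E)=\frac{\rho}{n^2}\,e^{-4(n+1)\rho/n^2}\ge\frac{\rho}{2n^2}.
\]
Condition on $E$. Then $\tau$ is uniform on $[2L,3L]$. The small jobs of the classes $F$ and $G_j$ still arrive in independent Poisson processes of rate $\rho(1-q)$.

Consider the system from which the tagged job is deleted. It is independent of $\tau$ and agrees with the true system before $\tau$. In it, every time in $[0,3L]$ at which class $F$ is nonempty is easy. By Lemma~\ref{l:easy} and \eqref{e:beta}, the expected measure of these times is at most
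\[
3\rho L+\frac{2L}n+4\rho(3L+1)\le \frac L4
\]
for large $n$. Hence $\Prob(N_F(\tau-)>0\mid E)\le1/4$.

Next let $u\in[2L,3L]$, and let $A_j(u)$ count the class-$G_j$ arrivals in $(0,u]$. Let $W_j^0$ be the workload that these unit-size jobs generate when started from zero at time $0$. Then $W_j(u)\le(L+A_j(u)-u)^++W_j^0(u)$. Using $z^+\le e^z$ and $\rho\le1/4$, we obtain
\[
\E[W_j(u)\mid E]\le e^{L-u+(e-1)\rho u}+\frac{\rho}{2(1-\rho)}\le2 .
\]
By Markov's inequality, $\Prob(\sum_jW_j(\tau)>8n\mid E)\le1/4$. Therefore the event
\[
E'=E\cap\Big\{N_F(\tau-)=0,\ \sum_jW_j(\tau)\le8n\Big\}
\]
has probability at least $\rho/(4n^2)$.

From now on we condition on $E'$ and on the history up to $\tau$. This does not affect the small arrivals after $\tau$ or the randomness of later selections. Since $\tau<nL$, it suffices to show that the tagged job is still present at time $TL$ with probability at least $1/2$.

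\medskip
\noindent\emph{Step 2: all pool servers select the tagged job.}
The tagged job cannot leave before $\tau+L\le4L$. Let $H_1$ be the event that every pool server selects it before $\tau+L$. We show that $\Prob(H_1)\to1$ as $L\to\infty$.

By adding independent points, enlarge the small arrival processes of $F,G_1,\dots,G_n$ after $\tau$ to Poisson processes of rate $1/2$. Let $\bar A(u)$ count the points of the enlarged class-$F$ process in $(\tau,\tau+u]$. Let $\bar W_j(u)$ be the workload at time $\tau+u$ of a queue with unit jobs that starts from $8n$ at time $\tau$ and is fed by the enlarged class-$G_j$ process. For $0\le u<L$,
\[
W_j(\tau+u)\le\bar W_j(u),\qquad N_F(\tau+u)\le1+\bar A(u).
\]
The joint law of $\bar A$ and the $\bar W_j$ depends only on $n$.

Let $\mathcal I$ be the set of integers $k\ge0$ such that all $\bar W_j$ vanish on $[2k,2k+1]$. The $\bar W_j$ are independent $M/D/1$ workloads of load $1/2$, and they couple in finite time with their stationary versions. By the ergodic theorem for the driving Poisson processes, $\mathcal I$ has density $2^{-n}e^{-n/2}>0$ almost surely. Since $\bar A(u)/u\to1/2$,
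\begin{equation}\label{e:div}
\sum_{k\in\mathcal I}\frac1{1+\bar A(2k+1)}=\infty\qquad\text{almost surely.}
\end{equation}
Fix a pool server, and let $k\in\mathcal I$ with $2k+1<L$. The server works on class $F$ throughout $[\tau+2k,\tau+2k+1]$. Unless it already holds the tagged job, it makes a selection in this interval, because any other job it holds is small. Given all arrival processes and all earlier selections, it picks the tagged job with probability at least $1/(1+\bar A(2k+1))$. A union bound over the pool gives
\[
\Prob(H_1^c)\le m\,\E\prod_{k\in\mathcal I,\ 2k+1<L}\Big(1-\frac1{1+\bar A(2k+1)}\Big).
\]
By \eqref{e:div} and dominated convergence, this tends to $0$ as $L\to\infty$.

\medskip
\noindent\emph{Step 3: no pool server finishes the tagged job.}
Every job stays for at least one time unit. Hence $b_J$ can work on class $F$ at time $u$ only if no small job of a class $G_j$ with $j\in J$ arrived in $(u-1,u]$. For $u\ge\tau+1$ and large $n$, this event has probability
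\[
e^{-\rho(1-q)n/2}\le e^{-\delta\sqrt n/4}\le\frac1{2T}.
\]
Let $R_J$ be the measure of the set of $u\in[\tau+1,TL]$ at which the event occurs. Then $\E R_J\le L/2$. The events at times more than one unit apart are independent, so $\operatorname{Var}R_J\le2TL$. Let $H_2$ be the event that $R_J<L-1$ for all $J$. By Chebyshev's inequality,
\[
\Prob(H_2^c)\le\frac{2mTL}{(L/2-1)^2}\longrightarrow0\qquad(L\to\infty).
\]
On $H_2$, no pool server gives $L$ units of work to the tagged job by time $TL$.

\medskip
\noindent\emph{Step 4: the helper does not select the tagged job.}
Let $H_3$ be the event that, for every $t\ge nL$, at least $\rho t/2$ small class-$F$ jobs arrive in $(4L,t]$. For $n\ge16$, the mean of this number is at least $\frac34(1-q)\rho t\ge0.7\rho t$. Since $\rho\ge\delta/\sqrt n$, the strong law of large numbers gives $\Prob(H_3)\to1$ as $L\to\infty$, uniformly in $x$. Take $L$ so large that $H=H_1\cap H_2\cap H_3$ has probability at least $3/4$.

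Suppose that $H$ occurs and that the helper selects the tagged job by time $TL$. Say that this is its $i$th class-$F$ selection after time $0$, made at time $t_i$. During $[4L,t_i]$ all pool servers hold the tagged job, so class-$F$ jobs leave only by completion at the helper. The helper begins class-$F$ service no earlier than $nL$ and needs at least $n$ time units per job. Thus $t_i\ge n(L+i-1)$, and in particular $i\le TL$. Exactly $i-1$ class-$F$ jobs have left during $(4L,t_i]$. Since $\rho n\ge4$ for large $n$,
\begin{equation}\label{e:back}
N_F(t_i)\ge\frac{\rho t_i}2-(i-1)\ge\frac{\rho n(L+i-1)}4 .
\end{equation}
Now, without conditioning on $H$, consider the event that the helper's $i$th class-$F$ selection is made among at least $\rho n(L+i-1)/4$ jobs and picks the tagged one. It has probability at most $4/(\rho n(L+i-1))$. By \eqref{e:back}, the probability that $H$ occurs and the helper selects the tagged job by time $TL$ is at most
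\[
\sum_{i=1}^{TL}\frac4{\rho n(L+i-1)}\le\frac{4\,(1+\ln(T+1))}{\delta\sqrt n}\le\frac14
\]
for large $n$. So with probability at least $1/2$, the event $H$ occurs and the helper does not select the tagged job by time $TL$. The tagged job is then present at time $TL$. \qed

\bigskip
\noindent\textbf{Proof of Proposition~\ref{p:ros}:}
Let $x_{\max}$ be the value of $x$ that corresponds to $\lmax$, so that $\lambda/\lmax=x/x_{\max}$. The set $C=\{D,Z\}$ shows that $x_{\max}\le1+1/n$. If $x\le1/\E X$, then the work of $D$ and $Z$ fits on the helper, that of $F$ on one pool server, and that of $G_j$ on one server of $P_j$. Hence $x_{\max}\ge1/\E X\ge1/2$.

For (i), $\lambda\le(1-\varepsilon)\lmax$ gives $x\le(1-\varepsilon)(1+1/n)$. For large $n$, Lemma~\ref{l:fcfs} then applies for every $L$.

For (ii), it suffices to prove instability for all $x\ge\delta:=\varepsilon/2$. If $x>2$, class $D$ alone overloads the helper and Lemma~\ref{l:over}(i) applies. Let $x\in[\delta,2]$, with $n$ and $L$ as in Lemma~\ref{l:trap}.

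Call a large class-$D$ arrival \emph{successful} if it finds the system ready and $N_D+N_F$ then stays positive for $TL$ time units. Successful arrivals are at least $TL$ apart, so at most $1+t/(TL)$ of them occur by time $t$. Large class-$D$ jobs arrive in a Poisson process of rate $x/(2n^3L)$. The compensation formula for this process and Lemma~\ref{l:trap} give
\[
\frac{\rho}{8n^2}\cdot\frac{x}{2n^3L}\int_0^t\Prob(\text{ready at }u)\,du\le1+\frac t{TL}.
\]
Therefore
\[
\limsup_{t\to\infty}\frac1t\int_0^t\Prob(\text{ready at }u)\,du\le\frac{16n^5}{\rho xT}\le\frac{16}{\delta^2\sqrt n}.
\]
For large $n$ we have $\rho\E X\le1/2$, so $\E W_j(u)\le\rho\E X^2$. By \eqref{e:mom}, $L\ge n^2$ and Markov's inequality,
\[
\Prob\Big(\sum_jW_j(u)>L\Big)\le\frac{n\rho\,(1+L/n^2)}L\le\frac2n .
\]
The helper works on class $Z$ only when $N_D=N_F=0$. At such a time, either the system is ready or $\sum_jW_j>L$. Including the padding servers, the long-run expected rate of work on class $Z$ is thus at most
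\[
\frac1n\Big(\frac{16}{\delta^2\sqrt n}+\frac2n\Big)+\frac1{n^2}.
\]
For large $n$ this is less than $\delta/(2n)\le\lambda_Z\E X$. Lemma~\ref{l:over}(i) completes the proof. \qed

\bigskip
\noindent\textbf{Proof of Proposition~\ref{p:mrf}:}
Let $m=K-1$. Servers $1,\dots,m$ have capacity $1$, and server $K$ has capacity $m^{-2}$. The classes are $A=\{1,\dots,m\}$ and $S$, with $\lambda_A=y$ and $\lambda_S=\varepsilon y/m$. The value of $y$ that corresponds to $\lmax$ is
\[
\min\Big\{m,\ \frac{m+m^{-2}}{1+\varepsilon/m}\Big\}\in[m-1,m].
\]

\emph{Part (ii).} For large $K$, the assumption on $\lambda$ gives $y\ge2\ln m$. By Lemma~\ref{l:over}(ii), the long-run expected rate of work on class $S$ under LRF is at most $me^{-y}+m^{-2}\le2/m$. This is less than $\lambda_S$ once $\varepsilon\ln m>1$, and Lemma~\ref{l:over}(i) applies.

\emph{Part (i).} Here $y<(1-\varepsilon)m$ and $\lambda_S\le\varepsilon$. Let $W$ be the workload of Lemma~\ref{l:dom} for class $S$ at server $1$. That lemma shows that $\E N_S(t)$ is bounded.

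Servers $1,\dots,m$ work on class $A$ at the same times and at the same speed. So a class-$A$ job is completed by the first server that selected it, where simultaneous selections are ordered by server index. Call every later selection of that job a \emph{duplicate}.

Let $\mathcal F_t$ record the arrivals, selections and departures up to time $t$, and the sizes of the class-$S$ jobs that have arrived. Let $\Phi(t)$ be the conditional expectation, given $\mathcal F_t$, of the total work that the class-$A$ jobs present still need from their first selectors, where an unselected job counts in full. For exponential sizes $\Phi=N_A$, and for deterministic sizes $N_A-m\le\Phi\le N_A$. In both cases $\Phi$ increases by $1$ at a class-$A$ arrival. It drains at a mean rate equal to the number of servers working on non-duplicate class-$A$ selections. Moreover, a duplicate occupies its server for a further service time of conditional mean at most $1$.

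Choose $h$ such that $((1-\varepsilon)m-y)h=m+2$. Consider the interval $[t,t+h]$. Write $\E_t$ for expectation given $\mathcal F_t$, $\Delta$ for increments over the interval, and $I$ for the amount of time in it at which $W=0$. Then
\begin{equation}\label{e:dw}
\E_t\Delta W\le-(1-\varepsilon)h+\E_tI .
\end{equation}
The number $Q$ of class-$A$ departures in the interval is at most $m(h+1)$ for deterministic sizes. For exponential sizes it is dominated by a Poisson variable of mean $mh$. There are at most $m(Q+1)$ class-$A$ selections. Until $N_A(t)/2$ jobs have left, each selection is a duplicate with probability at most $2m/N_A(t)$. It follows that, as $N_A(t)\to\infty$, both the expected number of new duplicates and the probability that class $A$ empties tend to $0$, uniformly in the rest of the state.

At most $m$ duplicates are held at time $t$, and all $m$ servers work on class $A$ whenever $W=0$ and $N_A>0$. Hence there is an $n_1$ such that
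\begin{equation}\label{e:dphi}
\E_t\Delta\Phi\le yh-m\E_tI+m+1\qquad\text{if }N_A(t)\ge n_1 .
\end{equation}
Put $V=\Phi+mW$. If $N_A(t)\ge n_1$, then \eqref{e:dw} and \eqref{e:dphi} give $\E_t\Delta V\le-1$. If $W(t)\ge h$, then $I=0$ and $\E_t\Delta V\le yh-(1-\varepsilon)mh\le-1$. So the drift is at most $-1$ whenever $V(t)\ge n_1+mh$.

We now use Hajek's drift theorem \cite{Hajek}. It applies to an adapted nonnegative sequence that starts at $0$, has conditional drift at most $-1$ above a fixed level, and has absolute increments conditionally dominated by a fixed variable with a finite exponential moment. Such a sequence has a uniformly bounded exponential moment. The domination holds for $(V(kh))_{k\ge0}$, because $|\Delta V|$ is at most a constant, plus $Q$, plus the number of class-$A$ arrivals, plus $m$ times the arriving class-$S$ work. Thus $\sup_k\E N_A(kh)<\infty$. Adding the arrivals during one interval gives $\sup_t\E N_A(t)<\infty$. \qed

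\subsection*{B: Proofs of Section~\ref{s:stab}}

\noindent\textbf{Proof of Proposition~\ref{p:nested}:}
\emph{Part (i).} Fix a class $c$ and a fastest server $s\in c$. Let $C$ consist of $c$ and the classes that $s$ ranks above $c$. Since the system is nested and the ranking is LRF, all of them are subsets of $c$. By the definition of $\lmax$,
\[
\sum_{c'\in C}\lambda_{c'}\le\frac{\lambda}{\lmax}\sum_{s'\in c}\mu_{s'}\le\frac{\lambda K}{\lmax}\,\mu_s<\mu_s .
\]
By Lemma~\ref{l:dom}, $N_c(t)$ is tight. This holds for every class, so the system is stable.

\emph{Part (ii).} Let $n=\lceil\sqrt K\rceil$ and $m=K-n$. Servers $1,\dots,m$ are \emph{fast}, with capacity $1$. The other $n$ servers have capacity $K^{-3}$. The classes are $c_i=\{1,\dots,m+i\}$, with $p_{c_i}=1/n$, for $i=1,\dots,n$. This system is nested and $\lmax\ge m$. For large $K$, the assumption on $\lambda$ therefore gives $\lambda\ge\alpha:=1+\varepsilon/2$.

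Since $\alpha>1$, we can fix $\delta>0$ such that $\gamma:=1-e^{-\alpha\delta}>\delta$. Put $h=\delta n$. Let $c_z$ be the last class in the common ranking, and let $t\ge h$. For $i\ne z$, let $Y_i$ be the size of the first class-$c_i$ job arriving in $(t-h,t]$, with $Y_i=0$ if there is none. The $Y_i$ are independent. Each stochastically dominates $\xi X$, where $\xi$ is a Bernoulli variable of mean $\gamma$, independent of $X$.

At any time, all fast servers work on the same class. Let $h_i$ be the time they spend on class $c_i$ during $(t-h,t]$, so that $\sum_ih_i\le h$. If class $c_i$ is empty at time $t$, then a single server has given $Y_i$ units of work to one of its jobs during this interval. Hence $Y_i\le\max\{h_i,hK^{-3}\}$. If all classes other than $c_z$ are empty at time $t$, it follows that
\[
\sum_{i\ne z}Y_i\le h(1+nK^{-3})=(\delta+o(1))(n-1)\qquad(K\to\infty).
\]
The variable $\xi X$ is nonnegative with mean $\gamma>\delta$. By the Chernoff bound for the lower tail, this event has probability at most $e^{-\kappa n}$ for large $K$. Here $\kappa>0$ depends only on $\varepsilon$ and the law of $X$.

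The fast servers work on class $c_z$ only when all other classes are empty. The long-run expected rate of work on class $c_z$ is therefore at most
\[
Ke^{-\kappa\sqrt K}+nK^{-3}.
\]
For large $K$ this is less than $1/n\le\lambda_{c_z}$. By Lemma~\ref{l:over}(i), the system is unstable. \qed

\end{document}
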